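# Standard bi-quadratic optimization problems: a short proof of the unconstrained polynomial reformulation

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze, Ling, Qi and Zhang showed that minimizing a bi-quadratic form over two simplices is equivalent to a bi-quartic problem over two spheres. Once the coefficients are shifted to be negative, it is also equivalent to the unconstrained minimization of a polynomial penalty function with a sufficiently small parameter. We give a short, self-contained proof of this result. The estimates for the penalty function are replaced by one application of the arithmetic–geometric mean inequality and the sign of one derivative. For negative coefficients, the argument works for every positive parameter. It covers global and local minimizers, as well as first- and second-order stationary points at which neither block of variables vanishes.

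**Keywords** Polynomial optimization · Standard simplex · Squared variables · Optimality conditions · Exact penalty function

## 1 Introduction

Let $\Delta_d=\{\mathbf x\in\mathbb R^d_+:\sum_i x_i=1\}$, and let $\mathcal A=[a_{ijkl}]$ be a real tensor. The *Standard Bi-Quadratic Optimization Problem* (StBQP) is

$$\min\Big\{p(\mathbf x,\mathbf y):=\sum_{i,k=1}^n\sum_{j,l=1}^m a_{ijkl}x_iy_jx_ky_l:\ (\mathbf x,\mathbf y)\in\Delta_n\times\Delta_m\Big\}.\tag{1.1}$$

Bomze, Ling, Qi and Zhang [3] remove its constraints in two steps. With $\mathbf z^2$ denoting the entrywise square, the first step gives the bi-quartic problem

$$\min\big\{g(\mathbf z,\mathbf w):=p(\mathbf z^2,\mathbf w^2):\ (\mathbf z,\mathbf w)\in\Sigma\big\},\qquad \Sigma=\{(\mathbf z,\mathbf w):\|\mathbf z\|=\|\mathbf w\|=1\}.\tag{1.2}$$

For the second step they take all $a_{ijkl}$ negative. This loses nothing, since subtracting a constant from every coefficient lowers $p$ by that constant on the feasible set. They then minimize over $\mathbb R^{n+m}$ the polynomial

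$$P(\mathbf z,\mathbf w)=g(\mathbf z,\mathbf w)\big(5-2\|\mathbf z\|^2-2\|\mathbf w\|^2\big)+\frac1\varepsilon\big(\|\mathbf z\|^4-1\big)^2+\frac1\varepsilon\big(\|\mathbf w\|^4-1\big)^2.\tag{1.3}$$

The main result of [3] is that this reformulation is exact. It is stated in parts, as Theorems 5.1–5.3 for the first step and Theorems 6.1–6.5 for the second. The latter assume $0<\varepsilon<\bar\varepsilon$, where $0<\vartheta<1<C$ and

$$\bar\varepsilon=\frac1{\|\mathcal A\|_F}\min\left\{\frac{2(C^4-1)^2}{C^8(7+5C^8)},\ \frac{2(1-\vartheta^4)^2}{2+5(C^8+\vartheta^8)},\ \frac{(C^4-1)^2}{3C^8},\ \frac{\vartheta^4}{3(C^6+C^4)}\right\}.\tag{1.4}$$

The proof in [3] confines a sub-level set of $P$ to a product of annuli by a case analysis, bounds a determinant on that product, and computes the Hessian of $P$. For global and local minimizers it refers to the single-simplex arguments of Bomze and Palagi [4]. Further reformulations for one simplex appear in [2].

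We prove all eight theorems, for the same function $P$, from three observations.

- For $s,t\ge0$ we have $s^2t^2(5-2s-2t)\le1$. Hence normalizing $\mathbf z$ and $\mathbf w$ never increases $P$.
- At an infeasible point with nonzero blocks, one of the two radial derivatives of $P$ is a sum of two nonzero terms of the same sign.
- The matrix in the second-order condition of [3] is the Hessian of $g-\gamma\|\mathbf z\|^4\|\mathbf w\|^4$, where $\gamma$ is the current objective value.

The case analysis, the determinant and the explicit Hessian of $P$ all drop out, and exactness no longer requires the threshold (1.4). The converses of [3, Theorems 6.3 and 6.5] follow as well.

Several ingredients have precedents. The chain-rule step in Theorem 3.2 is the known argument for squared variables. See Li, McKenzie and Yin [10] for one simplex, Ding and Wright [5] for general inequality constraints, and Kumar et al. [8] for products of simplices. The transfer of local minimizers is studied in general by Levin, Kileel and Boumal [9]. These results concern the first step only.

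That negativity can make a penalty term unnecessary is familiar, for quadratic forms, from the orbital minimization method [11,12]. Our first observation is a two-block analogue of the inequality $s(2-s)\le1$ behind that method. Radial derivatives are used in [3] itself and by Xiao and Liu [13]. Hu et al. [7] compare a penalty function at a point and at its projection. The exactness results in [7,13] concern other functions and require a large penalty weight.

Section 2 records the optimality conditions. Section 3 relates (1.1) to (1.2), and Sect. 4.1 relates (1.2) to $P$, which completes the proof. The abstract of [3] announces a polynomial of degree eight, whereas (1.3) has degree ten. Section 4.2 therefore adds a reformulation of degree eight, valid up to rescaling for $0<\varepsilon<2/\|\mathcal A\|_F$.

As for notation, $\mathbf o$ and $\mathbf e$ are the vectors of zeros and ones, $\|\cdot\|$ is the Euclidean norm, and $\|\mathcal A\|_F^2=\sum a_{ijkl}^2$. We write $M\succeq0$ if $M$ is positive-semidefinite. Pairs $\boldsymbol\xi=(\mathbf x,\mathbf y)$ and $\boldsymbol\zeta=(\mathbf z,\mathbf w)$ are treated as columns in $\mathbb R^{n+m}$.

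## 2 Optimality conditions

Sections 2 and 3 need no assumption on the signs of the $a_{ijkl}$. Fix $\bar{\boldsymbol\zeta}=(\bar{\mathbf z},\bar{\mathbf w})\in\Sigma$ and put

$$\bar{\boldsymbol\xi}=\bar{\boldsymbol\zeta}^2,\qquad \gamma=g(\bar{\boldsymbol\zeta})=p(\bar{\boldsymbol\xi}),\qquad D=\mathrm{Diag}(\bar{\boldsymbol\zeta}).$$

### 2.1 Conditions for the StBQP

Euler's identities $\mathbf x^\top\nabla_{\mathbf x}p=\mathbf y^\top\nabla_{\mathbf y}p=2p$, together with complementarity, determine the multipliers of the two equality constraints. Thus $\bar{\boldsymbol\xi}$ is a KKT point of (1.1) if and only if

$$\mathbf r:=\nabla p(\bar{\boldsymbol\xi})-2\gamma\mathbf e\quad\text{satisfies}\quad \mathbf r\ge\mathbf o\ \text{ and }\ D\mathbf r=\mathbf o.\tag{2.5}$$

Let $\mathcal T$ be the space of vectors that vanish wherever $\bar{\boldsymbol\xi}$ does and whose two blocks each sum to zero. The second-order condition [3, (3.6)] is

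$$\mathbf d^\top\nabla^2p(\bar{\boldsymbol\xi})\,\mathbf d\ge0\quad\text{for all }\mathbf d\in\mathcal T.\tag{2.6}$$

### 2.2 Conditions for the bi-quartic problem

Here $\mathbf z^\top\nabla_{\mathbf z}g=\mathbf w^\top\nabla_{\mathbf w}g=4g$. At a KKT point of (1.2), the multipliers of $\|\mathbf z\|^2-1$ and $\|\mathbf w\|^2-1$ therefore both equal $-2\gamma$, and the KKT condition reads

$$\nabla g(\bar{\boldsymbol\zeta})-4\gamma\bar{\boldsymbol\zeta}=\mathbf o.\tag{2.7}$$

The Hessian of the Lagrangian is $H=\nabla^2g(\bar{\boldsymbol\zeta})-4\gamma I$, and the tangent space of $\Sigma$ is $\mathcal U=\bar{\mathbf z}^\perp\times\bar{\mathbf w}^\perp$. The second-order condition occurs in two forms [3, (4.34) and (4.35)]:

$$\mathbf d^\top H\mathbf d\ge0\quad\text{for all }\mathbf d\in\mathcal U,\tag{2.8}$$

$$\Theta:=H-8\gamma\begin{bmatrix}\bar{\mathbf z}\bar{\mathbf z}^\top&2\bar{\mathbf z}\bar{\mathbf w}^\top\\2\bar{\mathbf w}\bar{\mathbf z}^\top&\bar{\mathbf w}\bar{\mathbf w}^\top\end{bmatrix}\succeq0.\tag{2.9}$$

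The quadratic forms of $\Theta$ and $H$ agree on $\mathcal U$. Now define

$$G(\mathbf z,\mathbf w)=g(\mathbf z,\mathbf w)-\gamma\|\mathbf z\|^4\|\mathbf w\|^4.$$

At a unit vector, $\|\mathbf z\|^4$ has gradient $4\mathbf z$ and Hessian $4I+8\mathbf z\mathbf z^\top$. Hence

$$G(\bar{\boldsymbol\zeta})=0,\qquad\nabla G(\bar{\boldsymbol\zeta})=\nabla g(\bar{\boldsymbol\zeta})-4\gamma\bar{\boldsymbol\zeta},\qquad\nabla^2G(\bar{\boldsymbol\zeta})=\Theta.\tag{2.10}$$

**Lemma 2.1** *At a KKT point of (1.2), conditions (2.8) and (2.9) are equivalent.*

*Proof* Since $G$ is homogeneous in each block, $\nabla G(\bar{\boldsymbol\zeta})=\mathbf o$ gives $\nabla G(a\bar{\mathbf z},b\bar{\mathbf w})=\mathbf o$ for all $a,b>0$. Differentiating in $a$ and $b$ shows that $\Theta$ annihilates $(\bar{\mathbf z},\mathbf o)$ and $(\mathbf o,\bar{\mathbf w})$, which span $\mathcal U^\perp$. So $\Theta\succeq0$ if and only if its quadratic form is nonnegative on $\mathcal U$. □

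## 3 Relations between the constrained formulations

**Theorem 3.1** (cf. [3, Theorem 5.1]). *A point $\bar{\boldsymbol\zeta}\in\Sigma$ is a global (local) solution of (1.2) if and only if $\bar{\boldsymbol\xi}=\bar{\boldsymbol\zeta}^2$ is a global (local) solution of (1.1).*

*Proof* Squaring maps $\Sigma$ to $\Delta_n\times\Delta_m$. Taking entrywise square roots, with the signs of $\bar{\boldsymbol\zeta}$ (plus at its zeros), maps $\Delta_n\times\Delta_m$ to $\Sigma$. Both maps are continuous and preserve objective values, and they exchange $\bar{\boldsymbol\zeta}$ and $\bar{\boldsymbol\xi}$. □

**Theorem 3.2** (cf. [3, Theorems 5.2 and 5.3]). *Let $\bar{\boldsymbol\zeta}\in\Sigma$. If $\bar{\boldsymbol\xi}=\bar{\boldsymbol\zeta}^2$ is a KKT point of (1.1), then $\bar{\boldsymbol\zeta}$ is a KKT point of (1.2). Moreover, the following are equivalent:*

(a) *$\bar{\boldsymbol\xi}$ is a KKT point of (1.1) and (2.6) holds;*

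(b) *$\bar{\boldsymbol\zeta}$ is a KKT point of (1.2) and (2.9) holds.*

*Proof* By the chain rule,

$$\nabla g(\bar{\boldsymbol\zeta})-4\gamma\bar{\boldsymbol\zeta}=2D\mathbf r,\qquad H=2\,\mathrm{Diag}(\mathbf r)+4D\,\nabla^2p(\bar{\boldsymbol\xi})\,D.$$

So (2.7) means $D\mathbf r=\mathbf o$, which proves the first claim. Both (a) and (b) include this equation, and under it

$$\mathbf d^\top H\mathbf d=2\sum_{i:\,\bar\zeta_i=0}r_id_i^2+4(D\mathbf d)^\top\nabla^2p(\bar{\boldsymbol\xi})(D\mathbf d).$$

A vector $\mathbf d$ lies in $\mathcal U$ exactly when both blocks of $D\mathbf d$ sum to zero. As $\mathbf d$ ranges over $\mathcal U$, the vector $D\mathbf d$ therefore ranges over $\mathcal T$, while the entries $d_i$ with $\bar\zeta_i=0$ vary freely and independently of $D\mathbf d$. Thus (2.8) holds if and only if $\mathbf r\ge\mathbf o$ and (2.6) holds. Lemma 2.1 finishes the proof. □

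## 4 Penalty reformulations of the StBQP

From now on, as in [3], all $a_{ijkl}$ are negative. On $\Sigma$ the value of $g$ is a convex combination of these coefficients, so

$$-\|\mathcal A\|_F\le g<0\quad\text{on }\Sigma.\tag{4.11}$$

For $\boldsymbol\zeta=(\mathbf z,\mathbf w)$ put $s=\|\mathbf z\|^2$ and $t=\|\mathbf w\|^2$, and write $\boldsymbol\zeta=(\sqrt s\,\hat{\mathbf z},\sqrt t\,\hat{\mathbf w})$ with $\hat{\boldsymbol\zeta}=(\hat{\mathbf z},\hat{\mathbf w})\in\Sigma$. For a zero block any unit vector will do. Then $g(\boldsymbol\zeta)=s^2t^2g(\hat{\boldsymbol\zeta})$, and

$$P(\boldsymbol\zeta)=h\,g(\hat{\boldsymbol\zeta})+\frac\varphi\varepsilon,\qquad h=s^2t^2(5-2s-2t),\qquad\varphi=(s^2-1)^2+(t^2-1)^2.$$

Note that $P=g$ on $\Sigma$, and that $\varphi>0$ off $\Sigma$.

### 4.1 Exactness for every positive parameter

Throughout this subsection, $\varepsilon>0$ is arbitrary.

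**Lemma 4.1**

(i) *For all $\boldsymbol\zeta$ we have $h\le1$ and $P(\boldsymbol\zeta)\ge g(\hat{\boldsymbol\zeta})+\varphi/\varepsilon$.*

(ii) *Every stationary point of $P$ with $\mathbf z\ne\mathbf o$ and $\mathbf w\ne\mathbf o$ lies in $\Sigma$.*

*Proof* (i) The five numbers $s,\ s,\ t,\ t,\ 5-2s-2t$ have mean $1$ and product $h$. If the last is negative, then $h\le0$. Otherwise $h\le1$ by the arithmetic–geometric mean inequality. Now multiply by $g(\hat{\boldsymbol\zeta})<0$.

(ii) Exchanging the roles of the blocks if necessary, assume $|s-1|\ge|t-1|$. Euler's identity applied to (1.3) gives

$$0=\mathbf z^\top\nabla_{\mathbf z}P=-4g(\boldsymbol\zeta)\big[3(s-1)+2(t-1)\big]+\frac8\varepsilon s^2(s^2-1).$$

If $s\neq1$, both terms on the right have the sign of $s-1$, which is impossible. So $s=1$, and then $t=1$. □

Fix a feasible starting point $\boldsymbol\zeta^0\in\Sigma$, and let $\mathcal L_0=\{\boldsymbol\zeta:P(\boldsymbol\zeta)\le P(\boldsymbol\zeta^0)\}$.

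**Theorem 4.1** (Sub-level sets; cf. [3, Theorem 6.1]). *On $\mathcal L_0$ we have $\mathbf z\ne\mathbf o$, $\mathbf w\ne\mathbf o$ and $\varphi<\varepsilon\|\mathcal A\|_F$. In particular, if $\varepsilon<\bar\varepsilon$, then $\|\mathbf z\|$ and $\|\mathbf w\|$ lie in $[\vartheta,C]$.*

*Proof* On $\mathcal L_0$ we have $P<0$, whereas $P=\varphi/\varepsilon>0$ if a block vanishes. Lemma 4.1(i) and (4.11) give $\varphi/\varepsilon<-g(\hat{\boldsymbol\zeta})\le\|\mathcal A\|_F$. If $\varepsilon<\bar\varepsilon$, the second and third entries in (1.4) yield $\sqrt\varphi<\min\{1-\vartheta^4,\,C^4-1\}$. Hence $s^2$ and $t^2$ lie in $[\vartheta^4,C^4]$. □

**Theorem 4.2** (Minimizers; cf. [3, Theorems 6.2 and 6.3]). *The global (local) minimizers of $P$ are exactly the global (local) solutions of (1.2).*

*Proof* By Lemma 4.1(i), $P>\min_\Sigma g$ off $\Sigma$. Since $P=g$ on $\Sigma$, the global statement follows.

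Let $\bar{\boldsymbol\zeta}$ be a local solution of (1.2). If $\boldsymbol\zeta$ is near $\bar{\boldsymbol\zeta}$, then so is $\hat{\boldsymbol\zeta}$, and hence

$$P(\boldsymbol\zeta)\ge g(\hat{\boldsymbol\zeta})\ge g(\bar{\boldsymbol\zeta})=P(\bar{\boldsymbol\zeta}).$$

Conversely, let $(\mathbf z,\mathbf w)$ be a local minimizer of $P$. It suffices to show that it lies in $\Sigma$, and by Lemma 4.1(ii) we need only exclude a zero block, say $\mathbf w=\mathbf o$. In that case $P=[(s^2-1)^2+1]/\varepsilon$, so minimality in $\mathbf z$ forces $s\le1$. Replacing $\mathbf w$ by a small nonzero vector then keeps $h\,g(\hat{\boldsymbol\zeta})\le0$ and strictly decreases $\varphi$. This lowers $P$, a contradiction. □

**Theorem 4.3** (First- and second-order exactness; cf. [3, Theorems 6.4 and 6.5]). *Let $\bar{\mathbf z}\ne\mathbf o$ and $\bar{\mathbf w}\ne\mathbf o$, as is the case on $\mathcal L_0$ and at every local minimizer of $P$. Then $\bar{\boldsymbol\zeta}$ is stationary for $P$ if and only if it is a KKT point of (1.2). At such a point both multipliers equal $-2g(\bar{\boldsymbol\zeta})$, and $\nabla^2P(\bar{\boldsymbol\zeta})\succeq0$ is equivalent to each of (2.8) and (2.9).*

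*Proof* By Lemma 4.1(ii) we may assume $\bar{\boldsymbol\zeta}\in\Sigma$. With $\gamma$ and $G$ as in Sect. 2,

$$P=\gamma+(5-2s-2t)\,G+R,\qquad R:=-\gamma(1-h)+\varphi/\varepsilon.$$

Since $\gamma<0$ and $h\le1$, the polynomial $R$ is nonnegative. It vanishes on $\Sigma$, so $\nabla R=\mathbf o$ all along $\Sigma$. Consequently $\nabla^2R(\bar{\boldsymbol\zeta})$ is positive-semidefinite and annihilates the tangent space $\mathcal U$.

At $\bar{\boldsymbol\zeta}$ we have $G=0$ and $5-2s-2t=1$, so $\nabla P(\bar{\boldsymbol\zeta})=\nabla G(\bar{\boldsymbol\zeta})$. By (2.10) this is the first claim, and the multipliers were found in Sect. 2.2. When this gradient vanishes, the product rule gives

$$\nabla^2P(\bar{\boldsymbol\zeta})=\Theta+\nabla^2R(\bar{\boldsymbol\zeta}).$$

Hence (2.9) implies $\nabla^2P(\bar{\boldsymbol\zeta})\succeq0$, which implies (2.8) by restriction to $\mathcal U$. Finally, (2.8) implies (2.9) by Lemma 2.1. □

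This completes the proof of [3, Theorems 5.1–5.3 and 6.1–6.5].

*Remark 4.1* Zero blocks must be excluded in Theorem 4.3, because the gradient and the Hessian of $P$ vanish at the origin for every $\varepsilon$. In [3] they are excluded by working in $\mathcal L_0$ with a feasible starting point.

### 4.2 A reformulation of degree eight

Dropping the factor $5-2s-2t$ from (1.3) leaves the polynomial $Q=g+\varphi/\varepsilon$, which has degree eight. Its minimizers solve (1.2) after normalization, in the spirit of the variational principles of Auchmuty [1] and their tensor versions by Han [6].

**Theorem 4.4** *Let $0<\varepsilon<2/\|\mathcal A\|_F$, which holds whenever $0<\varepsilon<\bar\varepsilon$. The global (local) minimizers of $Q$ are exactly the points $\rho^{1/4}\hat{\boldsymbol\zeta}$, where $\hat{\boldsymbol\zeta}$ is a global (local) solution of (1.2) and $\rho=2/(2+\varepsilon g(\hat{\boldsymbol\zeta}))$.*

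*Proof* Fix $\hat{\boldsymbol\zeta}\in\Sigma$ and put $q=g(\hat{\boldsymbol\zeta})$. By (4.11) we have $|q|<2/\varepsilon$, so

$$Q=q\,s^2t^2+\frac1\varepsilon\big[(s^2-1)^2+(t^2-1)^2\big]$$

is a strictly convex quadratic function of $(s^2,t^2)\in\mathbb R^2_+$. Its only local minimizer is $(\rho,\rho)$, where it takes the value $\psi(q)=2q/(2+\varepsilon q)$. Thus every local minimizer of $Q$ has the form $\rho^{1/4}\hat{\boldsymbol\zeta}$, and for all $\boldsymbol\zeta$,

$$Q(\boldsymbol\zeta)\ge Q(\rho^{1/4}\hat{\boldsymbol\zeta})=\psi\big(g(\hat{\boldsymbol\zeta})\big).$$

As $\psi$ is strictly increasing for $q>-2/\varepsilon$, the global statement follows. So does the local one, since $\hat{\boldsymbol\zeta}\mapsto\rho^{1/4}\hat{\boldsymbol\zeta}$ is continuous on $\Sigma$, and $\boldsymbol\zeta\mapsto\hat{\boldsymbol\zeta}$ is continuous where both blocks are nonzero. □
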